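# Error bars for adaptive smoothing splines that hold for every choice of the multivariate smoothing parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cubic smoothing spline whose penalty takes a separate value between each two consecutive points of an equispaced design, so that $n$ observations come with $n-1$ smoothing parameters. We ask how much its error bars must be widened if all these parameters may be chosen after seeing the data. For Gaussian noise and the Bayesian standard error, the multiplier needed at an interior point is exactly $2\sqrt{\log\log n}+o(1)$. For the sampling standard error, it has exact order $\sqrt{\log n}$. We also prove that the smoothing matrix has maximum norm at most 3 for every penalty, that this constant is sharp, and that the bias is controlled by the largest smoothing parameter alone. No bound on the ratio of the parameters is assumed. If the penalty may vary freely between design points, both multipliers and the maximum norm grow to order $\sqrt n$.

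**MSC subject classifications:** Primary 62G15; secondary 62G08, 41A15.
**Keywords and phrases:** Adaptive smoothing splines, post-selection inference, iterated logarithm, Lebesgue constant.

## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is observed through

$$y_i=f(x_i)+\epsilon_i,\qquad x_i=\frac{i-1}{n-1},\qquad i=1,\dots,n,\tag{1}$$

where $n\ge3$ and the $\epsilon_i$ are independent $N(0,\sigma^2)$. The adaptive cubic smoothing spline minimizes

$$\frac1n\sum_{i=1}^n\{y_i-g(x_i)\}^2+\int_0^1\lambda(x)\,g''(x)^2\,dx.\tag{2}$$

A variable penalty lets the fit follow a function whose roughness changes with location (Abramovich and Steinberg, 1996; Pintore, Speckman and Holmes, 2006). Kim and Huo (2014) consider the finest step function that the design supports,

$$\lambda(x)=\lambda_a\ \text{ on }[x_a,x_{a+1}),\qquad \boldsymbol\lambda=(\lambda_1,\dots,\lambda_{n-1})\in(0,\infty)^{n-1}.\tag{3}$$

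They choose $\boldsymbol\lambda$ by a multivariate version of generalized cross validation (mGCV). We write $\hat{\mathbf f}(\boldsymbol\lambda)=S(\boldsymbol\lambda)y$ for the fitted values and $\mathbf f=(f(x_i))_{i\le n}$.

Two standard errors are commonly attached to such a fit. The *Bayesian* one is $\sigma\sqrt{S_{ii}}$ (Wahba, 1983). The *sampling* one is $\sigma\sqrt{(S^2)_{ii}}$, which is smaller. Both treat $\boldsymbol\lambda$ as fixed. What are these error bars worth after $n-1$ parameters have been tuned on the same $n$ observations?

To protect against every method of tuning, including a local search of the mGCV function or a visual choice, one must control

$$T_{n,i}=\sup_{\boldsymbol\lambda}\frac{|(S(\boldsymbol\lambda)\epsilon)_i|}{\sigma\sqrt{S(\boldsymbol\lambda)_{ii}}},\qquad U_{n,i}=\sup_{\boldsymbol\lambda}\frac{|(S(\boldsymbol\lambda)\epsilon)_i|}{\sigma\sqrt{(S(\boldsymbol\lambda)^2)_{ii}}}.\tag{4}$$

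The quantiles of these variables are the multipliers that replace 1.96.

The closest earlier work concerns one tuning parameter. Extending Darling and Erdős (1956), Armstrong and Kolesár (2018) show that searching a kernel bandwidth over a wide range $[\underline h,\overline h]$ calls for a multiplier of about $\sqrt{2\log\log(\overline h/\underline h)}$. For many tuning decisions there is the post-selection theory of Berk et al. (2013) and Bachoc, Leeb and Pötscher (2019). There the multiplier for $p$ candidate regressors can have order $\sqrt p$, which in our problem would be the order of Scheffé's bound $\|\epsilon\|/\sigma\approx\sqrt n$.

The rows of $S$ have been studied through equivalent kernels, for a constant penalty (Silverman, 1984; Nychka, 1995; Eggermont and LaRiccia, 2006) and for a regular penalty of fixed shape (Wang, Du and Shen, 2013). Those approximations are not uniform over (3).

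We obtain three results that are uniform over (3).

* At interior points, $T_{n,i}-2\sqrt{\log\log n}\to0$ in probability.
* At every point, $U_{n,i}$ has exact order $\sqrt{\log n}$.
* The absolute row sums of $S(\boldsymbol\lambda)$ never exceed 3, and 3 cannot be lowered.

The two standard errors, which differ by a modest factor for an ordinary spline, therefore behave very differently under tuning. We work with the exact minimizer of (2), and use neither the approximate smoothing matrix nor the theorems of Kim and Huo (2014).

Section 2 collects background. Section 3 states the main results, Section 4 shows that the step structure (3) is needed, and Section 5 concludes. The proofs are in the appendices.

## 2. A review of the smoothing matrix and of related results

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|S\|_\infty=\max_i\sum_a|S_{ia}|$, and $e_i$ is a coordinate vector. The letters $c,C$ denote positive absolute constants that may change from line to line.

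### 2.1. The smoothing matrix

Rescale the axis so that the design points are $1,\dots,n$, and call $[a,a+1]$ *cell* $a$. Then $n$ times (2) equals

$$\sum_a\{y_a-g(a)\}^2+\int_1^n \frac{g''(t)^2}{w(t)}\,dt,\qquad w(t)=w_a=\frac1{n(n-1)^3\lambda_a}\ \text{ on cell }a.$$

Let $Q$ be the second-difference matrix, with rows indexed by $2,\dots,n-1$. Its kernel $V_0$ consists of the affine vectors. Put

$$r_t=\big((a-t)_+\big)_{a\le n},\qquad K=\int_1^nw(t)\,r_tr_t^T\,dt,\qquad W=QKQ^T.$$

Taylor's formula gives $Qg=\int Qr_t\,g''(t)\,dt$. The smallest penalty compatible with a vector of values $g$ is therefore $g^TQ^TW^{-1}Qg$, and

$$S=(I+Q^TW^{-1}Q)^{-1}=I-Q^T(QQ^T+W)^{-1}Q.\tag{5}$$

The last expression is defined and continuous for all positive semidefinite $K$. We may thus allow $w_a=0$ when taking suprema.

Equivalently, $g=Sy$ if and only if there is a vector $m=(m_2,\dots,m_{n-1})$ with

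$$y-g=Q^Tm,\qquad Qg=Wm.\tag{6}$$

Setting $m_a=0$ for all other $a$, we have

$$(Q^Tm)_a=m_{a-1}-2m_a+m_{a+1},\qquad (Wm)_a=\tfrac{w_{a-1}}6(m_{a-1}+2m_a)+\tfrac{w_a}6(2m_a+m_{a+1}).\tag{7}$$

### 2.2. Broken lines and Gaussian suprema

The model for our stability theorem is the following classical result.

**Theorem 1** (Ciesielski, 1963; Oswald, 1977; Oskolkov, 1979)**.** *The orthogonal projection of $L_2[0,1]$ onto the continuous broken lines with given knots has $L_\infty$ norm at most 3. The supremum of this norm over all knot sets equals 3.*

Shadrin (2001) proved boundedness for splines of every order. These results concern Lebesgue measure. For least squares on a grid with arbitrary real knots the bound is false, as Appendix F shows.

We use two standard facts about $\epsilon\sim N(0,I)$.

**(G1)** If $Z=\sup_{v\in\mathcal U}\langle v,\epsilon\rangle$ and $\|v\|\le1$ on $\mathcal U$, then $P(\pm(Z-\mathbb EZ)>t)\le e^{-t^2/2}$ for $t\ge0$ (Boucheron, Lugosi and Massart, 2013).

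**(G2)** If $\mathcal U$ is the set of nondecreasing vectors in the unit ball of $\mathbb R^N$, then $\mathbb EZ^2=\sum_{j\le N}1/j$ (Amelunxen et al., 2014).

## 3. Uniform properties of adaptive smoothing splines

### 3.1. The spline as an average of broken lines

Let $\Gamma=\{1,\frac32,2,\dots,n\}$. We call its non-integer elements *midpoints*. For $\mathcal T\subset\Gamma$, let $P_{\mathcal T}$ be the orthogonal projection onto

$$V_{\mathcal T}=V_0+\operatorname{span}\{r_t:t\in\mathcal T\}.$$

This is the least squares fit by a continuous broken line with knots $\mathcal T$.

The map $t\mapsto r_t$ is affine on each cell and $w$ is constant there, so Simpson's rule is exact:

$$K=\sum_{t\in\Gamma}\pi_t\,r_tr_t^T.\tag{8}$$

Here cell $a$ gives weight $w_a/6$ to each of its ends and $2w_a/3$ to its midpoint.

**Theorem 2.** *For any weights $\pi_t\ge0$ in (8), the matrix $S$ in (5) is a convex combination of the projections $P_{\mathcal T}$, $\mathcal T\subset\Gamma$.*

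That a ridge smoother is an average of projections is known from determinantal sampling (Mutný, Dereziński and Krause, 2020; Dereziński, Khanna and Mahoney, 2020; Fanuel, Schreurs and Suykens, 2020). Appendix A gives a short proof in the form we need. What is special to (3) is that only design points and midpoints occur as knots.

### 3.2. Stability and bias

**Theorem 3** (Stability)**.** *For all $n$, $\boldsymbol\lambda$ and $\mathcal T\subset\Gamma$, we have $\|P_{\mathcal T}\|_\infty\le3$ and $\|S(\boldsymbol\lambda)\|_\infty\le3$. Moreover, $\sup_{\boldsymbol\lambda}\|S(\boldsymbol\lambda)\|_\infty\to3$ as $n\to\infty$.*

Appendix B contains the proof. Each row of $S$ sums to one, so its negative weights have total mass at most one. The theorem also shows that an irregular penalty cannot inflate the worst-case bias.

**Corollary 4.** *Let $\lambda_{\max}=\max_a\lambda_a$. If $f''$ is bounded, then for all $\boldsymbol\lambda$ and $i$,*

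$$|(S(\boldsymbol\lambda)\mathbf f)_i-f(x_i)|\le C\|f''\|_\infty\big(n^{-2}+\lambda_{\max}^{1/2}\big),\qquad S(\boldsymbol\lambda)_{ii}\ge\frac{c}{1+n\lambda_{\max}^{1/4}}.$$

We derive this in Appendix C.

### 3.3. The multiplier for the Bayesian standard error

**Theorem 5** (Exact multiplier)**.**

*(a) For each $\eta>0$ there is a constant $C_\eta$ such that, for all $n$, $i$ and $t\ge0$,*
$$P(T_{n,i}>t+\eta)\le C_\eta(\log n)^2e^{-t^2/2}.$$

*(b) If $i/n\to x_0\in(0,1)$, then $T_{n,i}-2\sqrt{\log\log n}\to0$ in probability.*

*(c) $\max_iT_{n,i}-\sqrt{2\log n}\to0$ in probability.*

The proof, in Appendix D, explains the constant 2. The value of a broken line at $i$ depends on two neighbouring knots. Each has its own effective bandwidth, with about $\log n$ distinguishable values. All remaining freedom changes the multiplier by $o(1)$. In this sense, $n-1$ smoothing parameters cost exactly as much as two bandwidths.

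The same proof establishes Theorem 5 for linear regression splines whose knots are selected among the design points. For that family of $2^{n-2}$ models, the post-selection multiplier for prediction at an interior design point is thus also $2\sqrt{\log\log n}+o(1)$.

**Corollary 6.** *Let $\hat{\boldsymbol\lambda}$ be any function of the data, let $\hat\sigma/\sigma=1+o_p((\log n)^{-1/2})$, and fix $\eta>0$. With probability tending to one, the interval*

$$\hat{\mathbf f}(\hat{\boldsymbol\lambda})_i\pm\big(2\sqrt{\log\log n}+\eta\big)\,\hat\sigma\sqrt{S(\hat{\boldsymbol\lambda})_{ii}}$$

*contains $(S(\hat{\boldsymbol\lambda})\mathbf f)_i$. With the multiplier $\sqrt{2\log n}+\eta$, this holds for all $i$ at once. If $f''$ is bounded and $\hat\lambda_{\max}=o_p(n^{-4/5})$, both statements also hold for the target $f(x_i)$.*

The first two statements follow from Theorem 5(a). For the last, Corollary 4 shows that the bias is $o_p(1)$ standard errors, uniformly in $i$.

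By Theorem 5(b), no fixed $\eta<0$ is admissible at an interior point. When $f=0$, a rule that nearly attains the supremum in (4) would have coverage tending to zero.

### 3.4. The multiplier for the sampling standard error

**Theorem 7.** *For any sequence of indices $i=i_n$, with probability tending to one,*

$$c\sqrt{\log n}\le U_{n,i}\le\max_aU_{n,a}\le C\sqrt{\log n}.$$

See Appendix E. A row of $S$ can average contributions from about $\log n$ different scales. The sampling standard error gives credit for the resulting reduction in variance. A data-driven $\boldsymbol\lambda$ can exploit this by keeping only those scales at which the noise is positive.

## 4. The role of the step structure

One might regard (3) as a harmless discretization of an arbitrary penalty. It is in fact essential to the bounds above.

**Theorem 8.** *Let $\lambda(x)$ range over all positive step functions, with jumps anywhere, and let $1<i<n$. Then $\sup_\lambda\|S\|_\infty\ge c\sqrt n$. With probability tending to one, both suprema in (4) are at least $c\sqrt n$.*

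Appendix F gives the construction. These orders are the largest possible for symmetric matrices with eigenvalues in $[0,1]$.

## 5. Conclusion

With one smoothing parameter per cell, the adaptive smoothing spline is uniformly stable. Its Bayesian error bars remain valid under arbitrary tuning once the multiplier is raised to just above $2\sqrt{\log\log n}$. Both the stability constant and this multiplier are sharp.

Our results are limited to cubic splines on an equispaced design, and the probabilistic ones to Gaussian noise. We have not found the limit law of the remainder in Theorem 5(b), which would be needed for calibration at a fixed level, or the constant in Theorem 7.

In the appendices we take $\sigma=1$.

## Appendix A: Proof of Theorem 2

For a subspace $V$ and a positive semidefinite $K$, define the symmetric matrix $R(V,K)$ by

$$y^TR(V,K)y=\min_{v\in V}(y-v)^T(I+K)^{-1}(y-v).$$

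If the columns of $Z$ form a basis of $V^\perp$, then $R(V,K)=Z\{Z^T(I+K)Z\}^{-1}Z^T$. Hence $R(V_0,K)=I-S$ and $R(V_{\mathcal T},0)=I-P_{\mathcal T}$.

Let $R=R(V,K)$, $r\notin V$ and $d=r^TRr>0$. The Sherman–Morrison formula and a minimization along $r$ give, respectively,

$$R(V,K+\pi rr^T)=R-\frac{\pi}{1+\pi d}Rrr^TR,\qquad R(V+\mathbb Rr,K)=R-\frac1dRrr^TR.\tag{9}$$

So the first matrix is a convex combination of $R$ and the second, and it tends to the second as $\pi\to\infty$. If $r\in V$, all three coincide. Removing the terms of (8) one at a time proves the theorem. □

Our lower bounds use a partial converse.

**Lemma 9.** *Let $\mathcal T$ consist of $p$ midpoints at distance at least $n^{0.9}$ from each other and from $1$ and $n$. There is a $\boldsymbol\lambda$ with $\|(S(\boldsymbol\lambda)-P_{\mathcal T})e_i\|\le C_pn^{-1.3}$ for all $i$.*

*Proof.* Put $w_a=\omega=n^{-1.85}$ on the cells that contain a knot. By continuity we may put $w_a=0$ elsewhere. Then $K=K_1+K_2$, where

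$$K_1=\omega\sum_{t\in\mathcal T}r_tr_t^T,\qquad K_2=\frac\omega{12}\sum_{t\in\mathcal T}1_{(t,n]}1_{(t,n]}^T.$$

Dropping $K_2$ changes $R(V_0,K)$ by at most $\|K_2\|\le pn^{-0.85}$ in norm.

A broken line with knots $\mathcal T$ and a slope change $\beta$ at one of them has squared norm at least $c\beta^2n^{2.7}$. Hence the compression of $K_1$ to $V_0^\perp$, whose range is $V_{\mathcal T}\cap V_0^\perp$, has nonzero eigenvalues at least $c_p\omega n^{2.7}$. It follows that $\|S-P_{\mathcal T}\|\le C_pn^{-0.85}$.

The ranges of $S$ and $P_{\mathcal T}$ lie in the space of vectors that are affine between consecutive knots, with jumps allowed. The projection of $e_i$ on that space has norm at most $Cn^{-0.45}$. Multiplying the two bounds proves the lemma. □

## Appendix B: Proof of Theorem 3

**Reduction of the knots.** Add $1$ and $n$ to $\mathcal T$. Since $2r_{a+1/2}=r_a+r_{a+1}$, a midpoint at distance $\frac12$ from an integer knot can be replaced by its other integer neighbour without changing $V_{\mathcal T}$. Each replacement removes a midpoint. We may therefore assume that the knots $1=t_0<\dots<t_p=n$ have all gaps at least 1.

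On an interval $[t_j,t_{j+1}]$ of length $L$, put $u=(a-t_j)/L$. Let $\sum'$ run over the design points $a$ in the interval, with weight $\frac12$ at an end, so that $\sum'1=L$. Define

$$A=\sum\nolimits'(1-u)^2,\qquad B=\sum\nolimits'u(1-u),\qquad A'=\sum\nolimits'u^2.$$

By direct summation, $A$ equals $(2L^2+1)/(6L)$ if $t_j$ is an integer and $(4L^2-1)/(12L)$ otherwise. The same holds for $A'$ and $t_{j+1}$. Also

$$B=\frac{L^2-1}{6L},\qquad\frac{4L^2-1}{24L},\qquad\frac{2L^2+1}{12L}$$

when two, one or none of the ends are integers.

Call the interval *singular* if both ends are midpoints and $L=1$. In that case $A=A'=B=\frac14$. Otherwise call it *regular*. We always have $A,A'\ge L/4$, and

$$B\le\tfrac12\min(A,A')\ \text{ if an end is an integer},\qquad B\le\tfrac35\min(A,A')\ \text{ if the interval is regular}.\tag{10}$$

**An invariant.** Let $|y_a|\le1$ for all $a$. In terms of the values $\xi_j$ of the broken line at the knots, the residual sum of squares is

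$$\tfrac12(y_1-\xi_0)^2+\sum_jE_j(\xi_j,\xi_{j+1})+\tfrac12(y_n-\xi_p)^2,\qquad E_j(\xi',\xi)=\sum\nolimits'\{y-(1-u)\xi'-u\xi\}^2.$$

Put $\Phi_0(\xi)=\frac12(y_1-\xi)^2$ and $\Phi_{j+1}(\xi)=\min_{\xi'}\{\Phi_j(\xi')+E_j(\xi',\xi)\}$. These are convex quadratics, so $F_j=-\Phi_j'/2$ is nonincreasing. Let $\gamma_j=0$ if $t_j$ is an integer and $\gamma_j=\frac12$ otherwise. We claim that

$$F_j(3)\le\gamma_j,\qquad F_j(-3)\ge-\gamma_j.\tag{11}$$

This is clear for $j=0$. By the symmetry $y\mapsto-y$, the induction step need only treat the first inequality. Let $\xi'$ be the minimizer for $\xi=3$. Then

$$F_{j+1}(3)=\sum\nolimits'yu-B\xi'-3A'.$$

If $\xi'\ge-3$, this is at most $4B-2A'$. That number is nonpositive if an end is an integer, and equals $1/(2L)\le\frac12$ otherwise.

If $\xi'<-3$, then $F_j(\xi')\ge-\frac12$, and the first-order condition reads $A\xi'+3B=\sum'y(1-u)+F_j(\xi')$. Put $v=u-(B/A)(1-u)$ and $\Delta=\sum'v^2=A'-B^2/A$. Eliminating $\xi'$ and applying Cauchy–Schwarz gives

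$$F_{j+1}(3)=\sum\nolimits'yv-3\Delta-\frac BAF_j(\xi')\le\sqrt{L\Delta}-3\Delta+\frac B{2A}.$$

We bound the right side as follows.

* On a singular interval, $\Delta=0$ and it equals $\frac12$.
* On a regular interval, $\Delta\ge\frac{16}{25}A'\ge L/9$, so it is at most $\frac12$.
* If $t_{j+1}$ is an integer, then $\Delta\ge\frac34A'\ge L/4$, so it is at most $-\Delta+\frac14\le0$.

This proves (11).

**The upper bound.** Let $\xi_j$ now be the least squares values. The functions $\tilde F_j$ built in the same way from the right also satisfy (11). At an integer knot, $F_j+\tilde F_j$ is strictly decreasing and vanishes at $\xi_j$. Hence $|\xi_j|\le3$ there.

It remains to treat design points strictly inside an interval with $\max(|\xi_j|,|\xi_{j+1}|)>3$. After a reflection and a change of sign, $\xi_j>3$ and $\xi_j\ge|\xi_{j+1}|$. In particular $t_j$ is a midpoint. Write $\xi_j=s+d$ and $\xi_{j+1}=s-d$ with $s,d\ge0$. The first-order condition for $\xi_j$ and (11) give

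$$(A+B)s+(A-B)d=\sum\nolimits'y(1-u)+F_j(\xi_j)\le A+B+\tfrac12=:\Theta.$$

We have $\Theta\le3(A+B)$, and also

$$(1-1/L)\,\Theta\le3(A-B).$$

Indeed, if both ends are midpoints, both sides equal $(L^2-1)/(2L)$. Otherwise the inequality follows from $3(A-B)=A+B\ge(L-1)/2$.

Consequently $s+(1-1/L)d\le3$. The fitted value at an interior design point is $s+(1-2u)d$ with $|1-2u|\le1-1/L$, so its modulus is at most 3. Thus $\|P_{\mathcal T}\|_\infty\le3$, and Theorem 2 gives $\|S\|_\infty\le3$.

**Sharpness.** We use a geometric mesh, as in the continuous problem. Fix $p$ and $0<q\le\frac12$. Let $I_j=[q^j,q^{j-1}]$ for $1\le j\le p$, and $I_{p+1}=[0,q^p]$. Place knots at the midpoints nearest to $nq,\dots,nq^p$, and let $y=(-1)^j$ on the interval corresponding to $I_j$.

As $n\to\infty$, the normal equations converge to those of the continuous problem. Its solution $\xi_j$ at $q^j$ satisfies $|\xi_j|\le3$ by Theorem 1. Since $|I_{j+1}|\le2q|I_j|$, the equation at $q^j$ gives

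$$2\xi_j+\xi_{j-1}=3(-1)^j+O(q).$$

Hence $(-1)^p\xi_p\ge3-6\cdot2^{-p}-O(q)$. This is the limit of $(-1)^p$ times the fitted value next to the $p$th knot. By Lemma 9, there is a $\boldsymbol\lambda$ with $\|S-P_{\mathcal T}\|_\infty\le C_pn^{-0.8}$. Let $n\to\infty$, and then $q\to0$ and $p\to\infty$. □

## Appendix C: Proof of Corollary 4

On the rescaled axis, $|f''|\le\phi:=(n-1)^{-2}\|f''\|_\infty$. Let $\beta=4+\lceil w_{\min}^{-1/4}\rceil$, so that $\beta\le C(1+n\lambda_{\max}^{1/4})$.

If $Qg=Wm$, then (6) gives $S(g+Q^Tm)=g$, that is, $(I-S)g=SQ^Tm$. By Theorem 3,

$$\|(I-S)\mathbf f\|_\infty\le4\|\mathbf f-g\|_\infty+3\|Q^Tm\|_\infty.$$

It suffices to make both terms at most $C\phi\beta^2$. If $n-2<\beta$, take $m=0$ and let $g$ be the chord of $f$.

Otherwise split $\{2,\dots,n-1\}$ into blocks of between $\beta$ and $2\beta$ points. On block $j$ take a sampled $\sin^2$ bump $\chi_j\ge0$ that vanishes at the ends of the block and outside it. Then $\|\chi_j\|_1\ge c\beta$ and $\|Q^T\chi_j\|_\infty\le C\beta^{-2}$. By (7), $\mu_j=W\chi_j/\|W\chi_j\|_1$ is a probability vector on the block, and $\|W\chi_j\|_1\ge c\beta^{-3}$. Let $\tau_j$ be the mean of $\mu_j$.

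The broken line interpolating $f$ at $1$, $n$ and the $\tau_j$ has error at most $C\phi\beta^2$. It equals an affine vector plus $\sum_j\kappa_jr_{\tau_j}$, with $|\kappa_j|\le C\phi\beta$. Define $g$ by replacing each $r_{\tau_j}$ with $\sum_a\mu_j(a)r_a$. These two vectors agree outside block $j$ and differ by at most $2\beta$ on it. Hence $\|\mathbf f-g\|_\infty\le C\phi\beta^2$.

Moreover $Qg=\sum_j\kappa_j\mu_j=Wm$ for $m=\sum_j\kappa_j\chi_j/\|W\chi_j\|_1$, and $\|Q^Tm\|_\infty\le C\phi\beta^2$. This proves the bias bound.

Finally, $S_{ii}\ge g_i^2/(g^TS^{-1}g)$ for every $g\ne0$. A smooth bump of height 1 and width $\beta$ centred at $i$ has $g^TS^{-1}g\le C\beta+C\beta^{-3}/w_{\min}\le C\beta$. □

## Appendix D: Proof of Theorem 5

### D.1. The rows of a projection

Let $z_a=(-1)^a$. For a centre $i$ and an interval $J$ of design points, put $\rho(J)=\frac12+\max_{a\in J}|a-i|$. For $H\ge1$, let $\mathcal B(i,H)$ be the absolutely convex hull of the *generators*

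$$\frac{1_J}{H+\rho(J)},\qquad\frac{z1_J}{H+\rho(J)},$$

where $z1_J$ is an entrywise product. Note that $\mathcal B(i,H)\subset\mathcal B(i,1)$.

**Lemma 10.** *Let $\mathcal T\subset\Gamma$ and $k=P_{\mathcal T}e_i$. Then $k\in C\mathcal B(i,1)$, and there are powers of two $H,H'\in[1,4n]$ such that*

$$k/\|k\|\in C\big\{\sqrt H\,\mathcal B(i,H)+\sqrt{H'}\,\mathcal B(i,H')\big\}.\tag{12}$$

*Proof.* Reduce the knots as in Appendix B. Merge each maximal run of singular intervals into one interval, called a *chain*, and relabel the remaining knots $t_j$. Each chain has a regular interval on both sides.

On a chain of length $L$ with end values $\xi_j,\xi_{j+1}$, the values $g_1,\dots,g_L$ at its design points obey the single constraint

$$\sum_s(-1)^{s-1}g_s=\tfrac12\{\xi_j+(-1)^{L-1}\xi_{j+1}\}.$$

Let $N_j$ be the usual hat vector at $t_j$, modified on an adjacent chain to take the alternating values $\pm1/(2L)$, with $+$ next to $t_j$. Then $V_{\mathcal T}$ is the orthogonal sum of $\operatorname{span}\{N_j\}$ and, for each chain, the vectors supported on it that are orthogonal to $z$.

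The Gram matrix $G$ of the $N_j$ is tridiagonal. Write $D_j=G_{jj}$. Then $\frac14\le D_j\le n$, and $D_j\ge L/4$ for each adjacent regular interval. A chain contributes $1/(4L)$ to two diagonal entries and $\pm1/(4L)$ to the entry between them. At an end of a chain, the regular side contributes at least $\frac49$ to the diagonal. Together with (10), this gives

$$\sum_{l\ne j}|G_{jl}|\le\tfrac34D_j.\tag{13}$$

In particular, the Gram matrix of the normalized $N_j$ has its eigenvalues in $[\frac14,\frac74]$.

By the Neumann series and symmetry, $|(G^{-1})_{jl}|\le4(3/4)^{|j-l|}/\max(D_j,D_l)$. The same holds for the principal submatrix $G_{\le s}$ on the indices up to $s$. For $j\le s<l$, block inversion gives

$$(G^{-1})_{jl}=-(G_{\le s}^{-1})_{js}\,G_{s,s+1}\,(G^{-1})_{s+1,l}.$$

For both regular intervals and chains, $|G_{s,s+1}|/(D_sD_{s+1})\le C/(t_{s+1}-t_s)$. Choosing the longest interval between $t_j$ and $t_l$, we obtain

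$$|(G^{-1})_{jl}|\le\frac{C(4/5)^{|j-l|}}{D_j+D_l+|t_j-t_l|}.\tag{14}$$

This is a grid version of an estimate known for Lebesgue measure (Passenbrunner and Shadrin, 2014).

Write each sloping side of $N_l$ as an average of the indicators of its level sets. A side lying on a chain is already a multiple of a generator. This shows that $N_l\in C(H+D_l+|t_l-i|)\mathcal B(i,H)$. By (14), the dual vectors $\psi_j=\sum_l(G^{-1})_{jl}N_l$ satisfy

$$\psi_j\in C\Big(1+\frac{H+|t_j-i|}{D_j}\Big)\mathcal B(i,H).\tag{15}$$

If $i\in[t_j,t_{j+1}]$, then

$$k=k^\circ+N_j(i)\psi_j+N_{j+1}(i)\psi_{j+1}.$$

Here $k^\circ=0$ on a regular interval, and $k^\circ=e_i-z_iz1_J/L$ on a chain $J$.

Suppose the interval is regular, or is a chain with $L=1$. Then $k^\circ=0$ and $|t_j-i|\le4D_j$. Let $H$ be the power of two in $(2D_j,4D_j]$, so that $\psi_j\in C\mathcal B(i,H)$. The eigenvalue bound gives $\|k\|^2\ge N_j(i)^2/(2D_j)$, whence $|N_j(i)|/\|k\|\le\sqrt H$. Treating $j+1$ in the same way proves both claims.

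On a chain with $L\ge2$, we have $|N_j(i)|=|N_{j+1}(i)|=1/(2L)$. Then (15) with $H=1$ gives $k\in C\mathcal B(i,1)$. Since $\|k\|^2\ge\|k^\circ\|^2\ge\frac12$, (12) holds with $H=H'=1$. □

### D.2. The upper bounds

Let $T^*=\max_{\mathcal T}|\langle P_{\mathcal T}e_i,\epsilon\rangle|/\|P_{\mathcal T}e_i\|$. Write $S=\sum p_{\mathcal T}P_{\mathcal T}$ as in Theorem 2. Since $\|P_{\mathcal T}e_i\|^2=(P_{\mathcal T})_{ii}$, Jensen's inequality gives

$$|(S\epsilon)_i|\le T^*\sum_{\mathcal T}p_{\mathcal T}\sqrt{(P_{\mathcal T})_{ii}}\le T^*\sqrt{S_{ii}}.$$

So $T_{n,i}\le T^*$.

Fix $H,H'$, and let $\mathcal U$ be the symmetric set of unit vectors in the right side of (12). The variables $\sqrt H\langle1_J,\epsilon\rangle/(H+\rho(J))$ are jointly distributed as values of

$$X(s,s')=\frac{\mathbb B(s')-\mathbb B(s)}{1+\max(|s|,|s'|)},$$

where $\mathbb B$ is a two-sided Brownian motion, $s=(\min J-\frac12-i)/H$ and $s'=(\max J+\frac12-i)/H$. The same is true with $z1_J$ in place of $1_J$.

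Almost surely, $X$ is continuous and vanishes at infinity. Being a bounded Gaussian process, it has $\mathbb E\sup|X|<\infty$. Given $\delta>0$, dominated convergence therefore yields a finite partition of $\mathbb R^2$ such that the largest oscillation of $X$ within a part has expectation at most $\delta$.

For each of the two scales and two kinds of generator, pick one rescaled generator from each part that contains one. This gives at most $q=q(\delta)$ representatives, each of norm at most 1. In a fixed representation of $v\in\mathcal U$, replace each generator by its representative. Then round the resulting coefficients, which are bounded by $C$, to multiples of $\delta/q$. The vector $\bar v$ so obtained takes at most $C_\delta$ values, and

$$\mathbb E\sup_{v\in\mathcal U}|\langle v-\bar v,\epsilon\rangle|\le C\delta.$$

On each class of vectors with a common $\bar v$, we thus have $\mathbb E\sup\langle v,\epsilon\rangle\le C\delta$. Take $C\delta=\eta$, apply (G1) to each class, and sum over the classes and the $O(\log^2n)$ pairs $(H,H')$. This proves (a).

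The upper bounds in (b) and (c) follow from (a), the latter by a union bound over $i$. The lower bound in (c) follows on letting $\boldsymbol\lambda\to0$, which gives $T_{n,i}\ge|\epsilon_i|$.

### D.3. The lower bound in (b)

Let $\ell=\lceil\log n\rceil$, and let $\mathcal S$ be the set of powers of $\ell$ in $[n^{0.97},n^{0.99}]$. Then $|\mathcal S|\asymp\log n/\log\log n$. For $H,H'\in\mathcal S$, put $\theta=\sqrt{H'}/(\sqrt H+\sqrt{H'})$ and $L=\lceil n^{0.9}\rceil$. Let $\mathcal T$ consist of four midpoints with

$$|i-t_2-\theta L|\le1,\qquad t_1=t_2-H,\qquad t_3=t_2+L,\qquad t_4=t_3+H'.$$

Let $\hat N_0,\dots,\hat N_5$ be the normalized hat vectors. Each of $\hat N_2,\hat N_3$ has inner product $O(n^{-0.005})$ with every other one. Only these two are nonzero at $i$, and by the choice of $\theta$ their values there have ratio $1+O(n^{-0.07})$. Since the normalized Gram matrix has a bounded inverse,

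$$\big\|P_{\mathcal T}e_i/\|P_{\mathcal T}e_i\|-(\hat N_2+\hat N_3)/\sqrt2\big\|=O(n^{-0.005}).$$

Let $v_H^\pm$ be the unit vector proportional to $1-|a-i|/H$ on $\{a:H/\ell<\pm(a-i)\le H\}$ and zero elsewhere. Then $\hat N_2$ and $\hat N_3$ are within $O(\ell^{-1/2})$ of $v_H^-$ and $v_{H'}^+$, respectively. Up to this point, integer knots would serve equally well.

By Lemma 9 and the bound $(P_{\mathcal T})_{ii}\ge1/n$, there is a $\boldsymbol\lambda$ with

$$\big\|Se_i/\sqrt{S_{ii}}-(v_H^-+v_{H'}^+)/\sqrt2\big\|=O(\ell^{-1/2}).$$

There are $|\mathcal S|^2$ such deterministic error vectors, so their inner products with $\epsilon$ are uniformly $o_p(1)$. The $v_H^\pm$ have disjoint supports, so the $\langle v_H^\pm,\epsilon\rangle$ are independent $N(0,1)$. Therefore

$$T_{n,i}\ge\frac{\max_H\langle v_H^-,\epsilon\rangle+\max_{H'}\langle v_{H'}^+,\epsilon\rangle}{\sqrt2}-o_p(1)=2\sqrt{\log|\mathcal S|}-o_p(1).$$

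Finally, $\sqrt{\log|\mathcal S|}=\sqrt{\log\log n}-o(1)$. □

## Appendix E: Proof of Theorem 7

### E.1. The upper bound

By (G1), (G2) and a union bound over intervals, with probability tending to one,

$$|\langle v,\epsilon\rangle|\le C\sqrt{\log n}\,\|v\|\tag{16}$$

whenever $v$ is supported on an interval $J$ and is either monotone on $J$ or equal to $z1_J$. Splitting $J$ in two, (16) also holds for $v$ convex or concave on $J$. We work on this event.

Let $k=S(\boldsymbol\lambda)e_i$ and $\nu=\|k\|$. By reflection, and by (16) for the single entry $i$, it suffices to show that $|\sum_{s>i}k_s\epsilon_s|\le C\nu\sqrt{\log n}$.

Let $m$ be as in (6) for $y=e_i$. Then

$$k_s=-(m_{s-1}-2m_s+m_{s+1})\qquad(s>i).\tag{17}$$

By (7), $k$ is convex on any interval where $m\ge0$ and concave on any interval where $m\le0$.

Let $b>i$ be the first index with $m_bm_{b+1}\le0$. Let $a\in[b,n)$ be the first index with $m_{a+1}(m_a+2m_{a+1})>0$, and put $a=n$ if there is none.

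On $(i,b]$ the vector $m$ has one sign, so (16) applies there. For $b\le s<a$, we have $m_sm_{s+1}\le0$ and $|m_{s+1}|\le|m_s|/2$. Thus, for $b<s<a$, the quantity $|k_s|=|m_{s-1}|+2|m_s|+|m_{s+1}|$ at least halves at each step, and $\sum_{b<s<a}|k_s|\le2\nu$. The indices in $(i,a)$ therefore contribute at most $C\nu\sqrt{\log n}$. If $a=n$, only one term remains and we are done.

Suppose $a<n$. Then $m_{a+1}\ne0$, so $a\le n-2$. Put $F=|m_{a+1}-m_a|$. If $m_am_{a+1}\le0$, then $|m_a|\le F$. Otherwise $a>b$ and $m_{a-1}m_a\le0$, so (17) gives $|m_a|\le|m_a-m_{a-1}|\le F+\nu$. In both cases $|m_a|,|m_{a+1}|\le2F+\nu$.

Consider the smoother on the shorter grid $\{a,\dots,n\}$ whose weights (8) come from the cells $a+1,\dots,n-1$, together with the extra weight

$$\tfrac16w_a(2+m_a/m_{a+1})>0$$

at the knot $a+1$. By (7), the restriction of $k$ and the vector $(m_{a+1},\dots,m_{n-1})$ solve (6) for this smoother, with data $(k_a+m_{a+1})e_a-m_ae_{a+1}$. Theorem 2 and Lemma 10 now give

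$$k1_{[a,n]}\in C(F+\nu)\,\mathcal B(a,1).\tag{18}$$

Let $N=1+\lfloor F^2/\nu^2\rfloor$. By (17), on $[a,a+N-1]\cap[a,n]$ the increments of $m$ differ from the first one by at most $\sqrt{N-1}\,\nu\le F$. So $m$ is monotone there, and this range splits into two intervals to which (16) applies.

The restriction of a generator of $\mathcal B(a,1)$ to $[a+N,n]$ has norm at most $\sqrt{2/N}$. By (16) and (18), the remaining indices contribute at most

$$C(F+\nu)\sqrt{(\log n)/N}\le C\nu\sqrt{\log n}.$$

### E.2. The lower bound

By reflection, assume that $\{i,\dots,n\}$ has at least $n/2$ points. If $i>1$, let $w_{i-1}\to\infty$ and set all earlier $w_a$ to zero. By (9), row $i$ of $S$ tends to the first row of the smoother on $\{i,\dots,n\}$. Relabel these points $0,1,\dots$. We may replace $r_t$ in $K$ by $\bar r_t=((t-a)_+)_a$, which differs from it by an affine vector.

For $1\le s\le q=\lfloor\frac12\log_2n\rfloor$, let $\phi_s$ be the unit vector proportional to $\int_{2^s}^{2^s+1}t\,\bar r_t\,dt$. This integral has norm of order $2^{5s/2}$, and $0\le\langle\phi_s,\phi_{s'}\rangle\le C2^{-|s-s'|/2}$. For $\mathcal I\subset\{1,\dots,q\}$, the vector $v_{\mathcal I}=\sum_{s\in\mathcal I}\phi_s$ therefore has norm at most $C\sqrt q$.

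Choose $w_{2^s}\asymp n^{-1/2}2^{-5s/2}$ for $s\in\mathcal I$, and $w_a=0$ otherwise, so that $Ke_0=n^{-1/2}v_{\mathcal I}$. Then $\|K\|\le\operatorname{tr}K\le Cn^{-1/4}$. With $P_0$ the projection on affine vectors, (6) shows that $k=Se_0$ satisfies

$$k=P_0e_0+(I-P_0)K(e_0-k).$$

Here $\|P_0e_0\|\le Cn^{-1/2}$. Also $\|P_0Ke_0\|\le Cn^{-1/4}\|Ke_0\|$, because $Ke_0$ has at most $\sqrt n+1$ nonzero entries. For large $n$ it follows that

$$\sqrt n\,\|k\|\le C\sqrt q,\qquad\|\sqrt n\,k-v_{\mathcal I}\|\le C.$$

There are $2^q$ sets $\mathcal I$, so $\langle\sqrt n\,k-v_{\mathcal I},\epsilon\rangle=O_p(\sqrt q)$ uniformly in $\mathcal I$. On the other hand, (G1) gives

$$\max_{\mathcal I}\langle v_{\mathcal I},\epsilon\rangle=\sum_s\langle\phi_s,\epsilon\rangle_+=q/\sqrt{2\pi}+O_p(\sqrt q).$$

For the maximizing set, $\langle k,\epsilon\rangle/\|k\|\ge c\sqrt q$ with probability tending to one. □

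## Appendix F: Proof of Theorem 8

Formula (5) holds for every positive step function $w$. Let $m_2,\dots,m_{n-1}$ alternate in sign, with $|m_i|=\sqrt n$ and all other $|m_a|\in\{1,2\}$. For $2\le a\le n-2$, let $t_a\in(a,a+1)$ be the zero of the linear interpolant of $m$.

Concentrate $w$ at these points and let the masses tend to infinity. By (9), $S$ tends to the projection $P$ onto $V_0+\operatorname{span}\{r_{t_a}\}$. For any vector $m'$, the number $r_t^TQ^Tm'$ is the value at $t$ of its linear interpolant. The orthogonal complement of this space is therefore spanned by $\zeta=Q^Tm$, and

$$Pe_i=e_i-\zeta_i\zeta/\|\zeta\|^2.$$

Since $|\zeta_a|=|m_{a-1}|+2|m_a|+|m_{a+1}|$, we have $|\zeta_a|\ge1$ for all $a$, $|\zeta_i|\ge2\sqrt n$ and $\|\zeta\|^2\le Cn$. Hence $\|Pe_i\|_1\ge c\sqrt n$.

As the $|m_a|$ range over $\{1,2\}$, the largest and smallest values of $\langle\zeta,\epsilon\rangle=\sum_am_a(Q\epsilon)_a$ differ by $\sum_{a\ne i}|(Q\epsilon)_a|$. This sum exceeds $cn$ with probability tending to one. For some choice of $m$ we then have $|(P\epsilon)_i|\ge c\sqrt n-|\epsilon_i|$. Both denominators in (4) are at most 1, which completes the proof. □
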